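# The Price of Fair Queueing in Multipath Load Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted fair queueing guarantees a rate to each traffic class, whatever the other classes send. Throughput-optimal load balancing supports every feasible load. This paper determines exactly how much of the two properties can be had together, for divisible traffic and single-source commodities whose loop-free routes have at most $H$ links. If every commodity is guaranteed a fraction $\beta\in(0,1)$ of its fair rate, the fraction of the capacity region that can be supported in the worst case is an explicit number $\rho_H(\beta)<1$. It equals $(1+\sqrt{1-\beta})/2$ for $H=1$. For fixed $H\ge2$, it vanishes as $\beta\to1$, with order $\exp(-\sqrt{2\ln H\,\ln(1/(1-\beta))})$. Above this curve, periodic traffic on a series-parallel network defeats every algorithm that gives the guarantee, even one that knows the future. Every point below the curve is achieved by a centralized control plane that acts once per interval and knows no traffic statistics. The bound for $H=1$ and the collapse to zero for $H\ge2$ also hold under i.i.d. arrivals.

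## I. Introduction

Datacenter networks offer several routes between two switches, and many traffic classes share each link. Two mechanisms manage this sharing. Weighted fair queueing (WFQ) protects each class from the others [2], [3]. Load balancing moves traffic to where capacity is available. The MaxWeight algorithm [4] does so in a *throughput-optimal* way, stabilizing every load in the interior of the capacity region.

Supittayapornpong and Neely [1] bring the two mechanisms together for a control plane that reconfigures links every $T$ slots. Their algorithm is throughput optimal under i.i.d. arrivals, and it imitates WFQ when rate requests are moderate. They do not claim the worst-case guarantee of WFQ. It is natural to ask whether a better algorithm could provide that guarantee, or at least a fixed fraction of it.

The obstacle can be seen with two parallel links, of capacities 16 and 4 packets per slot. Commodity 1 may use only the large link, while commodity 2 may use both. With equal weights, the fair rate of commodity 2 is $8+4=12$. Let commodity 1 send 15 packets in every slot. Let commodity 2 send 12 packets per slot in long bursts that fill a quarter of the time. This load is feasible, since commodity 2 averages 3 packets per slot and can wait for the small link. However, commodity 2 never exceeds its fair rate, so it is entitled not to wait. It then takes 8 packets per slot from the large link during each burst. Commodity 1 is left with an average of 14, and its queue diverges.

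Related conflicts are known. On a single link, service curves can be incompatible with fair sharing of excess service [5]. FairCloud [6] and HUG [7] study trade-offs among guarantees, utilization, proportionality and incentives when bandwidth is allocated to tenants. Over time-varying channels, giving priority to a light-tailed flow protects it but shrinks the stability region [8]. On the constructive side, [9] balances inelastic flows over several routes to make room for elastic flows, and [10] uses slices to meet deadlines on fixed wireless routes. These works do not determine how much of the capacity region is lost when a rate guarantee is combined with route choice.

In this paper, that loss is determined for every guaranteed fraction $\beta\in(0,1)$ and every bound $H$ on route length. No positive fraction of the WFQ guarantee is compatible with throughput optimality on all networks. The full guarantee is compatible with no positive fraction of capacity, even when each commodity has at most two routes of at most two links. On the other hand, much more is possible than setting aside a fraction $\beta$ of each link and balancing load over the remaining $1-\beta$. For example, two thirds of every fair rate can be guaranteed on any network in the model, while any load below two thirds of capacity is supported.

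Section II gives the model and defines the trade-off curve. Section III proves that the curve cannot be exceeded, and Section IV develops an algorithm that approaches it. Section V evaluates the curve.

## II. System Model and Design Goals

### A. Topology and Routing

The network is a finite directed graph of switches, possibly with parallel links. Link $e$ has capacity $c_e>0$ per slot. Each commodity $d\in\mathcal D$ has one source switch, a different destination switch, and an acyclic set of allowed links. Its *routes* $\pi\in\mathcal R_d$ are the allowed paths from source to destination. Each commodity has a route, each allowed link lies on a route, and each route has at most $H$ links. Let $\mathcal D_e$ be the set of commodities allowed on $e$. A destination with several sources is represented by one commodity per source.

A *routing* of a vector $\lambda\ge0$ divides each $\lambda_d$ among the routes of $d$. The capacity region $\Lambda$ consists of the vectors that have a routing with load at most $c_e$ on every link $e$.

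### B. Traffic and Queues

Traffic is divisible and is never dropped. The network starts empty. Let $A_d(s,t)$ be the amount of commodity $d$ arriving in slots $s,\dots,t-1$. Let $X_d(t)$ be its total backlog in the network at the start of slot $t$. A private link of rate $\mu$ with the same arrivals would have backlog

$$Z_d^{\mu}(t)=\max_{0\le s\le t}\,[A_d(s,t)-\mu(t-s)].$$

Write $[x]_+=\max(x,0)$.

### C. Fairness

Fix positive WFQ weights on every link, and divide $c_e$ among $\mathcal D_e$ in proportion to them. The *fair rate* $g_d$ is the maximum flow of commodity $d$ within its own shares. Thus $g_d>0$ and $g\in\Lambda$.

**Definition 1 (Fairness).** An algorithm is *$\beta$-fair* if there is a constant $B$ such that, for every arrival sequence,

$$X_d(t)\le Z_d^{\beta g_d}(t)+B\qquad\text{for all } d,t. \tag{1}$$

The constant may depend on the network and the algorithm, but not on the arrivals.

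This is the usual backlog form of a rate guarantee [3]. Serving each commodity at fixed rates along its maximum flow is $1$-fair.

### D. Stability and Assumption

The network is *strongly stable* [11] if $\limsup_{t\to\infty}\frac1t\sum_{s<t}\sum_d\mathbb E X_d(s)<\infty$.

**Assumption 1 (Traffic of rate $\lambda$).** Arrivals per slot are bounded, and $\sup_t\mathbb E[Z_d^\mu(t)^3]<\infty$ for every $d$ and every $\mu>\lambda_d$.

Periodic arrivals of mean $\lambda$ satisfy the assumption. By Chernoff bounds, so do bounded arrivals of mean $\lambda$ that are i.i.d. over slots or modulated by a finite irreducible Markov chain. Different commodities may be correlated.

### E. The Trade-off Curve

For $\beta\in(0,1)$ and $\rho>0$, define

$$\theta(x)=\sum_{j\ge0}x^jH^{-j(j-1)/2},\qquad F(p)=p\,\big[1-(1-\beta)\,\theta(\beta p/\rho)\big],$$

$$\Phi(\beta,\rho)=\rho+\max_{0\le p\le1}F(p). \tag{2}$$

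The series diverges only when $H=1$ and $x\ge1$, in which case $F=-\infty$. The function $[F]_+$ is jointly continuous in $(p,\beta,\rho)$ and $F(0)=0$, so $\Phi$ is continuous. It is strictly increasing in $\rho$. It tends to $0$ as $\rho\to0$, because $\theta(x)\ge x$ gives $F\le\rho/(4\beta(1-\beta))$. It exceeds $1$ at $\rho=1$, because $F'(0)=\beta>0$.

**Definition 2.** The number $\rho_H(\beta)\in(0,1)$ is the unique solution of $\Phi(\beta,\rho)=1$.

## III. Limits of Fair Algorithms

### A. The Network

Fix a depth $k\ge1$, capacities $c_0=1,c_1,\dots,c_k$, and a number $b\in(0,\beta)$. Choose a positive integer $N$ with $\beta N/(N+1)\ge b$.

Start with a single link $e_0$, of level $0$. For each link $e$ of level $j<k$, add a *bypass*: a path of $H$ new links of level $j+1$, running from the tail of $e$ to its head through new switches. Links of level $j$ have capacity $c_j$.

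Commodity $0$ has $e_0$ as its only route. Each link $e$ of level $j<k$ has a *group* of $N^{j+1}$ commodities, whose two routes are $e$ and its bypass. Arrivals to a group are divided equally among its members. All WFQ weights are equal.

A link of level $j<k$ is shared by its own group and $N^j$ other commodities. Hence each member $d$ of its group satisfies

$$\beta g_d\ge\frac{\beta c_j}{N^{j+1}+N^j}\ge\frac{b\,c_j}{N^{j+1}}. \tag{3}$$

The group as a whole is therefore guaranteed the rate $bc_j$.

### B. Intuitions

The efficient routing sends every group over its bypass and leaves $e_0$ to commodity $0$. A bypass is blocked as soon as one of its $H$ links is occupied. A blocked group cannot wait, so it falls back on its own link and blocks the group one level above.

If the links of each bypass are occupied at different times, the blocked time is multiplied by $H$ at every level. Rare bursts deep in the network can then occupy $e_0$ most of the time. The relief comes from the unguaranteed fraction of each level's capacity, and summing it over the levels produces the series $\theta$.

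### C. Instability Analysis

A *branch* is a sequence $e_0,\dots,e_k$ in which each link lies on the bypass of the previous one. A group of level $j$ is *tight* on an interval $J=[s,t)$ if it receives $bc_j|J|$ during $J$ and each member has $X_d(t)\le B$.

**Lemma 1.** If the groups of $e_0,\dots,e_{k-1}$ on a branch are tight on $J$, then the amount of commodity $0$ transmitted during $J$ is at most

$$|J|\Big[(1-b)\sum_{j<k}c_j+c_k\Big]+B|\mathcal D|. \tag{4}$$

*Proof.* Each route of the group of $e_j$ contains $e_j$ or $e_{j+1}$. The group therefore transmits at least $bc_j|J|$, less $B$ per member, over the links of the branch during $J$. These links have total capacity $|J|\sum_{j\le k}c_j$. Subtracting the transmissions of the $k$ groups gives (4). ∎

**Theorem 1.** Let $H\ge1$, $\beta\in(0,1)$ and $\rho_H(\beta)<\rho<1$. There is a network with equal weights and at most two routes per commodity, each of at most $H$ links, with the following property. For every $\beta$-fair algorithm, some periodic traffic with mean in $\rho\Lambda$ makes the backlog grow linearly. The algorithm may know all future arrivals.

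*Proof.* Since $\Phi(\beta,\rho)>1$, continuity gives $b<\beta$ and a rational $p\in(0,1)$ with

$$1-p+p(1-b)\,\theta(bp/\rho)<\rho .$$

Let $c_j=(bp/\rho)^jH^{-j(j-1)/2}$. These are the terms of the convergent series $\theta(bp/\rho)$. Hence, for some $k$,

$$\hat\rho:=1-p+p\Big[(1-b)\sum_{j<k}c_j+c_k\Big]<\rho. \tag{5}$$

Build the network with these parameters, and let $B$ be the constant of a $\beta$-fair algorithm on it.

Choose a period $\tau$ such that $p\tau/H^k$ is an integer. Assign to $e_0$ the first $p\tau$ slots of each period. Recursively, cut the interval of each link into $H$ equal intervals and assign them to the links of its bypass. The group of a level-$j$ link receives $bc_j$ per slot during the link's interval, and nothing otherwise. Commodity $0$ receives $\rho$ in every slot.

A level-$j$ group has mean rate $bc_jpH^{-j}=\rho c_{j+1}$. Sending every group over its bypass loads each link to a fraction $\rho$ of its capacity. So the mean lies in $\rho\Lambda$.

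By (3), no group member ever receives more than $\beta g_d$ in a slot. By (1), its backlog never exceeds $B$. The interval of a level-$k$ link is contained in the intervals of all links on its branch, so Lemma 1 applies to it. These $H^k$ intervals partition the first $p\tau$ slots. In each remaining slot, commodity $0$ transmits at most $1$. Its service per period is thus at most

$$\hat\rho\tau+H^kB|\mathcal D|.$$

For large $\tau$, this is less than its arrivals $\rho\tau$. ∎

### D. I.i.d. Arrivals

The conflict does not require periodic traffic. It is already present when arrivals are i.i.d. over slots, as in [1].

**Theorem 2.** Let $\beta,\rho\in(0,1)$. The conclusion of Theorem 1 holds almost surely, with bounded arrival vectors that are i.i.d. over slots, in each of the following cases:

i) $H=1$ and $\rho>\rho_1(\beta)$;

ii) $H\ge2$ and $1-\beta\le\frac12\big(\frac{\rho}{2H}\big)^k$, where $k=\big\lceil\log_H\big(\frac2\rho\ln\frac4\rho\big)\big\rceil$.

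*Proof.* For $p\in(0,1)$ and an integer $\tau\ge2$, let $\xi(t)$ be i.i.d. Bernoulli variables of mean $p/\tau$. Define

$$V(0)=0,\qquad V(t+1)=[V(t)+\tau\xi(t)-1]_+ .$$

This chain is aperiodic and positive recurrent. A *busy period* $J=[s,t)$ starts with $V(s)=0$ and $\xi(s)=1$, and ends at the next time $t$ with $V(t)=0$. It satisfies $|J|=\tau\sum_{u\in J}\xi(u)\ge\tau$. Busy periods almost surely cover a long-run fraction $p$ of the slots.

Say that a level-$j$ group is *driven by* $\xi$ if it receives $bc_j\tau\xi(t)$ in slot $t$. By (3), its members have $Z_d^{\beta g_d}(t)=0$ whenever $V(t)=0$. The group is therefore tight on every busy period. In both cases below, commodity $0$ receives $\rho$ per slot.

i) Take the network and the value of $p$ from the proof of Theorem 1, and drive all groups by the same $\xi$. The mean rates are unchanged. Applying Lemma 1 to each busy period bounds the long-run throughput of commodity $0$ by $\hat\rho+B|\mathcal D|/\tau$. This is less than $\rho$ for large $\tau$.

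ii) Take $c_j=(2/\rho)^j$, and let each group of level $j<k$ receive $bc_j$ in every slot. Give each level-$k$ link a further group of $N^{k+1}$ commodities, with that link as their only route. Inequality (3) holds for these groups too. Drive them by independent copies of $\xi$ with $p=\rho/2$.

Send the groups of level below $k$ over their bypasses. Each group then uses at most a fraction $\rho/2$ of any link, no link carries more than two groups, and $e_0$ carries none. So the mean lies in $\rho\Lambda$.

During a busy period $J$ of a level-$k$ group, all $k+1$ groups on its branch are tight. Subtracting the last group as well in Lemma 1, commodity $0$ transmits at most

$$(1-b)|J|\sum_{j\le k}c_j+B|\mathcal D|\le2(1-b)c_k|J|+B|\mathcal D|.$$

By independence, the long-run fraction of slots that lie in no busy period is $(1-\rho/2)^{H^k}\le\rho/4$. Summing over the busy periods of all $H^k$ groups, the throughput of commodity $0$ is at most

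$$\frac\rho4+\rho(1-b)\Big(\frac{2H}{\rho}\Big)^k+\frac{H^kB|\mathcal D|}{\tau}.$$

This is less than $\rho$ when $b$ is close to $\beta$ and $\tau$ is large. ∎

The examples also fit the packet model of [1]. For rational $\rho$, all parameters can be chosen rational and scaled to integers. Subdividing links removes parallel links without affecting (3) or Lemma 1. Consequently, no modification of the algorithm in [1] can be both throughput optimal and $\beta$-fair on all networks, for any $\beta>0$.

## IV. Optimal Fair Algorithm

### A. The Algorithm

Fix $\beta\in(0,1)$ and $0<\rho<\rho_H(\beta)$. The control plane acts every $T$ slots. In this section, rates and capacities are measured per interval, so they are multiplied by $T$. A time argument $n$ refers to slot $nT$, and $a_d(n)$ denotes the arrivals in interval $n$.

By continuity, there is $\zeta\in(0,1)$ such that

$$\beta'=\frac{\beta}{1-\zeta}<1,\qquad\rho'=\frac{\rho+\zeta}{1-\zeta},\qquad\Phi(\beta',\rho')\le1. \tag{6}$$

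Let $c'_e=(1-\zeta)c_e$ and $C=\sum_ec_e$.

Commodity $d$ has a source queue $S_d$. At each intermediate switch $i$ on its routes, it has an *express* queue and an *ordinary* queue, the latter with backlog $Q_i^d$. For each ordinary queue, fix an allowed path from its switch to the destination, called its *flush path*. Choose $\nu\in(0,1]$ so small that $\eta=\nu C$, multiplied by the number of ordinary queues, is at most $\zeta\min_ec_e$. This choice does not depend on $T$.

The *pressure* $P_i^d$ equals $\nu S_d$ at the source, $Q_i^d$ at an intermediate switch, and $0$ at the destination. The *price* of a link $e$ from $i$ to $j$ is

$$W_e=\max_{d\in\mathcal D_e}[P_i^d-P_j^d]_+ ,$$

with $W_e=0$ if no commodity uses $e$.

> **Algorithm 1** (at the start of each interval)
>
> 1. Set aside $m_d=\min(S_d,\beta g_d)$ from each source queue as express traffic.
> 2. Send it by a routing of $m$ whose link loads $\ell_e\le c'_e$ minimize $\sum_eW_e\ell_e$.
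> 3. On each link with $W_e>0$, allocate $c'_e-\ell_e$ to the ordinary traffic of a commodity attaining $W_e$.
> 4. For each ordinary queue, allocate a further $\eta$ to the ordinary traffic of its commodity on every link of its flush path.

Step 2 is feasible because $m\le(1-\zeta)g$. The allocations on link $e$ total at most $c_e$. The data plane spreads each allocation evenly over the $T$ slots.

Express queues forward from slot to slot. Ordinary allocations are used as far as the data present at the start of the interval permits. At a source, they draw on what remains after Step 1. If $I$ and $O$ denote the total ordinary allocations into and out of a queue, then

$$Q_i^d(n+1)\le[Q_i^d(n)-O]_++I,\qquad S_d(n+1)=[S_d(n)-m_d(n)-O]_++a_d(n). \tag{7}$$

### B. Intuitions

Steps 1 and 2 honor the guarantee at the lowest current price. Routing inelastic traffic by congestion prices is in the spirit of [9]. Step 3 is MaxWeight [4] on the remaining capacity.

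MaxWeight alone could strand data inside the network after its source has emptied, which would violate (1). The small weight $\nu$ and Step 4 prevent this: the interior queues of a commodity drain at least as fast as its source pressure can fall.

### C. Fairness of Algorithm 1

**Lemma 2.** Algorithm 1 is $\beta$-fair, with $B=O(T)$ for a fixed network and fixed $\beta,\rho$.

*Proof.* In each slot, an express queue has equal input and output allocations, say $r\le C$. A backlog $E$ becomes at most $[E-r]_++r=\max(E,r)$. Hence express queues never exceed $C$.

Fix $d$, and let $h_i\le H$ be the length of the longest allowed path from its source to switch $i$. The claim is that, for all $n$,

$$P_i^d(n)\le\nu S_d(n)+2Ch_i. \tag{8}$$

This holds at the source and at $n=0$. Assume it at time $n$, and consider an intermediate switch $i$. Note that $\nu S_d(n+1)\ge\nu S_d(n)-\eta$ and $\eta\le C$.

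If $Q_i^d(n)\le\nu S_d(n)+2C(h_i-1)$, then (8) persists, because the queue gains at most $C$. Otherwise, $Q_i^d(n)$ exceeds the pressure at every previous hop, so Step 3 sends it nothing. Every flush path entering $i$ also leaves it, and one more starts there. Thus $O\ge I+\eta$, and (7) gives $Q_i^d(n+1)\le\max(Q_i^d(n)-\eta,\,C)$. Again (8) persists.

Given $n$, let $n_0\le n$ be the last time with $S_d(n_0)<\beta g_d$. By (8) and the bound on express queues, $X_d(n_0)\le B_1=O(T)$. In each of the intervals $n_0+1,\dots,n-1$, the source emits $\beta g_d$ of express traffic. All but $B_2=O(T)$ of this total is delivered by time $n$. Therefore

$$X_d(n)\le B_1+B_2+A_d(n_0,n)-\beta g_d(n-n_0-1)\le Z_d^{\beta g_d}(n)+B_1+B_2+\beta g_d .$$

Within an interval, $X_d-Z_d^{\beta g_d}$ increases by at most $\beta g_d=O(T)$. This proves (1) in every slot. ∎

### D. Routing the Express Traffic

This subsection shows that any sequence of express demands can be routed immediately, while leaving enough average capacity for the remaining traffic. Its two lemmas concern arbitrary $\beta\in(0,1)$ and $\rho>0$. Define

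$$G(q)=\max_{0\le p\le q}F(p),\qquad v(q)=q-H\,G(q/H).$$

**Lemma 3.** The function $G$ is concave and nondecreasing, with $G(0)=0$. For all $q\ge0$, it holds that $v(q)\ge0$ and

$$\beta q\,[1-v(q)/\rho]\le G(q). \tag{9}$$

*Proof.* Where it is finite, $F(p)$ equals $\beta p$ minus a power series with positive coefficients in degrees two and higher. So $F$ is smooth and concave there, and it tends to $-\infty$ at the right end of that range. It has a maximizer $p^*>0$ with $F'(p^*)=0$.

Hence $G(q)=F(\min(q,p^*))$ is concave and continuously differentiable, with $0\le G'\le\beta$. It follows that $v$ is nonnegative, nondecreasing and convex, so $qv(q)$ is convex. The left side of (9), denoted $\tilde F(q)$, is therefore concave and continuously differentiable.

For $q\le p^*$, put $x=\beta q/\rho$. Then $v(q)=(1-\beta)q\,\theta(x/H)$. The identity $\theta(x)=1+x\,\theta(x/H)$ gives

$$\tilde F(q)=\beta q-(1-\beta)q\,[\theta(x)-1]=F(q)=G(q).$$

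In particular, $\tilde F'(p^*)=0$. By concavity, $\tilde F(q)\le F(p^*)=G(q)$ for $q\ge p^*$. ∎

**Lemma 4.** Suppose that $\Phi(\beta,\rho)\le1$. Let $g\in\Lambda$ and $\lambda\in\rho\Lambda$ be positive vectors. Let $m(1),\dots,m(M)$ satisfy $0\le m(n)\le\beta g$ and have average $\bar m\le\lambda$. Then each $m(n)$ has a routing with loads $\ell_e(n)\le c_e$, and $\lambda-\bar m$ has a routing with loads $z_e$, such that

$$\frac1M\sum_{n=1}^M\ell_e(n)+z_e\le c_e\qquad\text{for all } e. \tag{10}$$

*Proof.* Regard $n$ as uniformly distributed on $\{1,\dots,M\}$. Put $\alpha_d=m_d/(\beta g_d)\in[0,1]$ and $p_d=\mathbb E\alpha_d$.

Fix a routing of $g$ within the capacities, and let $r_e^d$ be the load of commodity $d$ on link $e$. Fix also a routing of $\lambda$ with loads at most $\rho c_e$. Let $f_\pi$ be the fraction of $\lambda_d$ that it sends on $\pi\in\mathcal R_d$. Routes of different commodities are regarded as distinct.

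*Step 1: A fixed point.* For functions $u_\pi(n)\in[0,1]$, define

$$U_e=\sum_d\frac{r_e^d}{c_e}\sum_{\pi\in\mathcal R_d}f_\pi u_\pi,\qquad u'_\pi=\Big[\alpha_d-\frac{p_d}{\rho}\Big(1-\beta\max_{e\in\pi}U_e\Big)\Big]_+\quad(\pi\in\mathcal R_d). \tag{11}$$

The coefficients in $U_e$ are nonnegative and sum to at most $1$, so $0\le u'_\pi\le\alpha_d$. The map $u\mapsto u'$ is continuous and monotone. Its iterates from $u=0$ therefore increase to a fixed point.

*Step 2: A bound on the fixed point.* The claim is that every iterate, and hence the limit, satisfies

$$\beta\,\mathbb E[u_\pi\mathbf 1_J]\le G(\Pr J)\qquad\text{for every route }\pi\text{ and every }J\subseteq\{1,\dots,M\}. \tag{12}$$

This holds for $u=0$. If it holds for $u$, then it also holds with any $U_e$ in place of $u_\pi$.

Fix $\pi\in\mathcal R_d$ and $J$. Let $J'=J\cap\{u'_\pi>0\}$ and $q=\Pr J'$. Partition $J'$ into at most $H$ sets $J_e$, according to a link of $\pi$ attaining the maximum in (11). Concavity and $G(0)=0$ give

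$$\beta\,\mathbb E\Big[\mathbf 1_{J'}\max_{e\in\pi}U_e\Big]\le\sum_{e\in\pi}G(\Pr J_e)\le H\,G(q/H).$$

Let $y=\mathbb E[\alpha_d\mathbf 1_{J'}]$, so that $y\le p_d$ and $y\le q$. By (11) and Lemma 3,

$$\beta\,\mathbb E[u'_\pi\mathbf 1_J]\le\beta y-\frac{\beta p_d}{\rho}v(q)\le\beta y\Big[1-\frac{v(q)}\rho\Big]\le\beta q\Big[1-\frac{v(q)}\rho\Big]_+\le G(q)\le G(\Pr J).$$

This proves (12).

*Step 3: The routings.* Let $u$ be the fixed point. At time $n$, commodity $d$ sends $\beta g_df_\pi(\alpha_d-u_\pi)$ on each of its routes $\pi$. It sends the remainder, $\beta g_d\sum_\pi f_\pi u_\pi$, along a scaled copy of its routing of $g_d$.

The remainders put load $\beta c_eU_e$ on link $e$. For $e\in\pi$, equation (11) gives $\alpha_d-u_\pi\le p_d(1-\beta U_e)/\rho$. Since $\beta g_dp_d=\bar m_d\le\lambda_d$, the first parts put a load on $e$ of at most

$$\frac{1-\beta U_e}{\rho}\sum_d\sum_{\pi\in\mathcal R_d:\,e\in\pi}f_\pi\lambda_d\le(1-\beta U_e)\,c_e .$$

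Hence $\ell_e(n)\le c_e$.

Finally, route $\lambda-\bar m$ with the fractions $f_\pi$. Together with the average of the first parts, this puts at most $f_\pi\lambda_d$ on each route, and so at most $\rho c_e$ on link $e$. By (12), the remainders add at most $G(1)c_e$ on average. The total is at most $\Phi(\beta,\rho)c_e\le c_e$. ∎

### E. Stability Analysis

**Theorem 3.** Let $\beta\in(0,1)$, $0<\rho<\rho_H(\beta)$ and $T\ge1$. On every network of Section II with routes of at most $H$ links, and for any WFQ weights, Algorithm 1 is $\beta$-fair. Whenever Assumption 1 holds with $\lambda\in\rho\Lambda$, it also satisfies $\sup_t\sum_d\mathbb EX_d(t)<\infty$. In particular, the network is strongly stable.

*Proof.* Fairness is Lemma 2. Stability follows from a quadratic Lyapunov drift [4], [11], taken over windows of intervals. Below, $C_1,C_2,\dots$ are positive constants that do not depend on time or on the sample path. Define

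$$\lambda'=\lambda+\zeta g,\qquad\mu=\lambda+\zeta g/3,\qquad\epsilon=\zeta\min_dg_d/3,\qquad Y(n)=\sum_dZ_d^{\mu_d}(n).$$

Convexity gives $\lambda'\in(\rho+\zeta)\Lambda$. By (6), Lemma 4 applies to the capacities $c'$, with parameters $\beta',\rho'$ and vectors $(1-\zeta)g$ and $\lambda'$. The bound on $m$ in that application is $\beta'(1-\zeta)g=\beta g$.

*Step 1: One interval.* Let $L=\nu\sum_dS_d^2+\sum_{i,d}(Q_i^d)^2$ and $R=\sqrt L$. Write $P_\circ^d=\nu S_d$ for the source pressure. Define

$$\Psi(P,m)=\sum_dP_\circ^dm_d+\max_\ell\sum_e(c'_e-\ell_e)W_e(P),$$

where $\ell$ ranges over the loads of routings of $m$ within $c'$. Squaring (7) and collecting terms by link gives

$$\tfrac12[L(n+1)-L(n)]\le C_1+\sum_dP_\circ^d(n)a_d(n)-\Psi(P(n),m(n))-\eta\sum_{i,d}Q_i^d(n). \tag{13}$$

Here Steps 2 and 3 of the algorithm attain the maximum in $\Psi$. The last term appears because the pressure differences along a flush path sum to the backlog at its start.

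*Step 2: A calm window.* Call the window of intervals $n-M,\dots,n-1$ *calm* if

$$Y(n-M)+Y(n)+\max_d\mu_d\le\epsilon M.$$

In a calm window, the arrivals of $d$ total at most $M\mu_d+Y(n)\le M(\lambda'_d-\epsilon)$.

The average express demand also satisfies $\bar m_d\le\lambda'_d$. This is immediate if $\beta g_d\le\mu_d$. Otherwise, (7) gives $S_d(j+1)\le[S_d(j)-\mu_d]_++a_d(j)$, so $S_d(j)\le Z_d^{\mu_d}(j)+\mu_d$ by induction. Then

$$M\bar m_d\le S_d(n-M)+A_d(n-M,n)\le M(\mu_d+\epsilon).$$

Put $P=P(n)$. The prices along any route of $d$ sum to at least $P_\circ^d$. Lemma 4 therefore gives

$$\sum_{j=n-M}^{n-1}\Psi(P,m(j))\ge M\sum_dP_\circ^d\bar m_d+M\sum_ez_eW_e(P)\ge M\sum_dP_\circ^d\lambda'_d. \tag{14}$$

Backlogs change by bounded amounts per interval, and $\Psi$ is Lipschitz in $P$ uniformly in $m$. Thus, when (13) is summed over the window, replacing each $P(j)$ by $P(n)$ costs $O(M^2)$. Using (14), the bound on arrivals, and $R\le\sum_dS_d+\sum_{i,d}Q_i^d$,

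$$L(n)-L(n-M)\le C_2M^2-2\gamma MR(n),\qquad\gamma=\min(\epsilon\nu,\eta). \tag{15}$$

The network starts empty, so $R(n)\le C_3n$. Set

$$\kappa=\min(1,\gamma/C_2,1/C_3),\qquad\sigma=\min(1,\gamma/3),\qquad M=\lfloor\kappa R(n)\rfloor\le n.$$

If the window of this length is calm, (15) yields $L(n-M)\ge R(n)^2+\gamma MR(n)\ge(R(n)+\sigma M)^2$. That is,

$$R(n-M)\ge R(n)+\sigma M. \tag{16}$$

*Step 3: The backlog bound.* Fix a time $n_1$. Let $n$ be the earliest maximizer of $R(n)-\sigma(n_1-n)$ over $0\le n\le n_1$. Then

$$R(n)\ge R(n_1)+\sigma(n_1-n).$$

Suppose that $R(n_1)$ exceeds a sufficiently large constant $R_0$, so that $M=\lfloor\kappa R(n)\rfloor\ge1$. The window ending at $n$ cannot be calm, since (16) would make $n-M$ an earlier maximizer. For large $R_0$, it follows that $Y(j)\ge\epsilon\kappa R(n)/4$ for some $j\in\{n-M,n\}$. Consequently,

$$R(n_1)+(n_1-j)\le(1/\sigma+1)R(n)\le C_4Y(j).$$

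Thus, on every sample path,

$$R(n_1)\le R_0+\sum_{i=0}^{n_1}\big[C_4Y(n_1-i)-i\big]_+ .$$

For $y\ge0$ and $i\ge1$, it holds that $[y-i]_+\le y^3/i^2$. Assumption 1 now bounds $\mathbb ER(n_1)$ uniformly in $n_1$. The express queues and the arrivals within one interval are bounded, which completes the proof. ∎

If every commodity has a single route, the conclusion of Lemma 4 is immediate for all $\beta,\rho\le1$. The same proof then achieves every pair $\beta,\rho<1$. The trade-off is therefore caused by route choice.

## V. Evaluation of the Curve

Throughout this section, $\delta=1-\beta$.

### A. Parallel Links

For $H=1$, $\theta(x)=1/(1-x)$ on $[0,1)$, and $F$ is maximized where $\beta p/\rho=1-\sqrt\delta$. At $\rho=(1+\sqrt\delta)/2$, this gives $p=1/2$ and $F(p)=1-\rho$. Hence

$$\rho_1(\beta)=\frac{1+\sqrt{1-\beta}}{2}.$$

### B. Long Routes

As $H\to\infty$, $\theta(x)$ decreases to $1+x$, uniformly on bounded sets. So $\rho_H(\beta)$ decreases to the solution of $\rho+\max_{0\le p\le1}\beta p(1-\delta p/\rho)=1$. The maximizer is $\min(1,\rho/(2\delta))$, which gives

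$$\rho_\infty(\beta)=\begin{cases}\dfrac{4(1-\beta)}{4-3\beta},&\beta\le2/3,\\[3mm]\dfrac{\delta+\sqrt{\delta^2+4\beta\delta}}{2},&\beta\ge2/3.\end{cases}$$

In particular, $\rho_\infty(2/3)=2/3$.

### C. Nearly Full Fairness

Fix $H\ge2$, and let $\rho=\rho_H(\beta)$, so that $\max_{0\le p\le1}F(p)=1-\rho$. At a maximizer, both factors of $F(p)$ lie in $[1-\rho,1]$. Also $F(1)\le1-\rho$. These facts give

$$\delta\,\theta\big(\beta(1-\rho)/\rho\big)\le\rho\le\delta\,\theta(\beta/\rho). \tag{17}$$

Hence $\delta\le\rho$, and $\rho\to0$ as $\delta\to0$. Completing the square in the exponent of each term of $\theta$ gives, for $x\ge1$,

$$\ln\theta(x)=\frac{(\ln x+\frac12\ln H)^2}{2\ln H}+O(1).$$

Substitution in (17) yields $\ln(1/\delta)=\big(\ln(1/\rho)+\tfrac32\ln H\big)^2/(2\ln H)+O(1)$. Therefore, as $\beta\to1$,

$$\rho_H(\beta)=(1+o(1))\,H^{3/2}\exp\Big(-\sqrt{2\ln H\,\ln\tfrac1{1-\beta}}\Big).$$

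A $1$-fair algorithm is $\beta$-fair for every $\beta<1$. Thus the full WFQ guarantee can force instability at an arbitrarily small load, already for $H=2$.

**Table I.** Values of $\rho_H(\beta)$, rounded to three decimals.

| $\beta$ | $H=1$ | $H=2$ | $H=4$ | $H\to\infty$ | Unreserved fraction $1-\beta$ |
|---|---|---|---|---|---|
| 0.50 | 0.854 | 0.830 | 0.817 | 0.800 | 0.500 |
| 0.90 | 0.658 | 0.505 | 0.432 | 0.354 | 0.100 |
| 0.99 | 0.550 | 0.251 | 0.176 | 0.105 | 0.010 |

## VI. Conclusion

A throughput-optimal load balancer can imitate WFQ, but it cannot inherit any fixed fraction of the WFQ guarantee on all multipath networks. For single-source commodities with divisible traffic and routes of at most $H$ links, $\rho_H(\beta)$ is the exact worst-case threshold for the capacity that remains. Two questions are left open. The first is whether the curve can be approached by an algorithm that, like the one in [1], uses only information from neighboring switches. The second is the exact threshold for $H\ge2$ when arrivals are restricted to be i.i.d.
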